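# On the Rigidity of Graph Powers: Trading Hops for Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In molecular modelling, sensor localization and geometric learning, a point cloud is often known only through the distances between nodes at most $k$ hops apart in a sparse graph $G$. We study the dimensions in which these distances determine a generic cloud. Cheung and Whiteley conjectured that one more hop always buys one more dimension: if the power $G^k$ is rigid, or globally rigid, in $\mathbb R^d$, then so is $G^{k+1}$ in $\mathbb R^{d+1}$. Only special cases were known.

We prove both conjectures, in every dimension $d$, for all but finitely many graphs. They hold whenever $G$ has radius at least $6d^2$, and for all graphs when $k=1$ or $k\ge d-1$. We also show that two more hops buy $\kappa$ more dimensions on every $\kappa$-connected graph. The proofs treat the equivariant features of a message-passing layer as a new point cloud. For each $d\ge4$, finitely many graphs remain undecided.

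## 1 Introduction

A geometric graph is a graph whose nodes have positions in $\mathbb R^d$. When the graph is sparse, its edge lengths rarely determine the positions. A common remedy is to pass to the power graph $G^k$, which joins nodes at most $k$ hops apart. For a molecule, $G$ records bond lengths, $G^2$ adds bond angles, and $G^3$ adds unsigned torsion angles.

Sverdlov and Dym (2025) showed that power graphs govern the generic expressive power of geometric message passing. Their key observation is that equivariant features carry the edge vectors $x_u-x_v$ across several hops in a common frame. An equivariant network on $G$ therefore knows the edge lengths of a power of $G$. Rigidity theory then recovers the cloud, because $G^{d+1}$ is globally rigid in $\mathbb R^d$ for every connected $G$.

This last fact is due to Cheung and Whiteley (2008). It prices each dimension at one hop for the worst connected graph. For a particular graph, a much smaller power may suffice. Cheung and Whiteley conjectured that the price is still at most one hop from there on.

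**Question 1.** If $G^k$ is (globally) rigid in $\mathbb R^d$, is $G^{k+1}$ (globally) rigid in $\mathbb R^{d+1}$?

Jordán and Tanigawa (2022) confirmed two special cases through a structural study of $G^d$ and $G^{d-1}$ in $\mathbb R^d$. No such structure theory is available for general $k$ and $d$, so we look for a direct way to transfer rigidity between dimensions.

We obtain one that resembles the observation of Sverdlov and Dym run backwards. The edge lengths of a power graph determine the inner products of nearby equivariant features. Vectors of known length in $\mathbb R^{d+1}$ are essentially points on a $d$-dimensional sphere, so the hypothesis in $\mathbb R^d$ applies to the features. This argument naturally spends two hops, which raises a second question.

**Question 2.** How many dimensions do two hops buy?

Theorem 3.1 shows that they buy at least the connectivity of $G$. The rest of the paper saves one of the two hops. This answers Question 1 up to finitely many graphs per dimension, which falls short of the full conjectures.

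**Contributions.** Our results are:

- An affirmative answer to Question 1, in both versions and for all $k$ and $d$, for every graph of radius at least $6d^2$.
- An affirmative answer for all graphs when $k=1$ or $k\ge d-1$, and hence whenever $d\le3$.
- A gain of $\kappa$ dimensions from two hops, for every $\kappa$-connected graph.

**Appendix.** Appendix A discusses related work, and Appendix B contains the complete proofs.

## 2 Setup: Power Graphs and Rigidity Theory

**Graphs.** Throughout, $G$ is a finite connected simple graph on a set $V$ of $n$ nodes, and $k,d\ge1$. Hop distances $\operatorname{dist}$ and closed neighborhoods $N[v]$ refer to $G$ unless a subscript says otherwise. The *radius* of $G$ is $\min_u\max_v\operatorname{dist}(u,v)$. A set of nodes is *connected* if it induces a connected subgraph of $G$. A cycle is *isometric* if distances along it equal distances in $G$.

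**Rigidity.** A configuration $q:V\to\mathbb R^d$ is *generic* if its coordinates are algebraically independent over $\mathbb Q$. A graph is *globally rigid* in $\mathbb R^d$ if, for every generic $q$, each configuration in $\mathbb R^d$ with the same edge lengths is congruent to $q$. It is *rigid* if this holds for configurations sufficiently near $q$. A statement containing "(globally)" is to be read either with the word throughout or without it throughout.

**Equivariant features.** The first layer of the architecture of Sverdlov and Dym computes features of the form
$$p_u=\sum_{u'\in N[u]}\phi_{uu'}(x_u-x_{u'}).\tag{1}$$
We treat the weights $\phi_{uu'}$ as constants that we may choose. The link to power graphs is the identity
$$2\langle x_u-x_{u'},x_v-x_{v'}\rangle=\|x_u-x_{v'}\|^2+\|x_{u'}-x_v\|^2-\|x_u-x_v\|^2-\|x_{u'}-x_{v'}\|^2.\tag{2}$$
Suppose $\operatorname{dist}(u,v)\le k$, $u'\in N[u]$ and $v'\in N[v]$. The first three terms on the right are known from $G^{k+1}$. Only the last may need $G^{k+2}$.

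## 3 The power of two extra hops

**Theorem 3.1** (two hops). *Let $G$ be $\kappa$-connected, with $\kappa\ge1$. If $G^k$ is (globally) rigid in $\mathbb R^d$, then $G^{k+2}$ is (globally) rigid in $\mathbb R^{d+\kappa}$.*

*Proof idea.* Take $\kappa=1$ and positions in $\mathbb R^{d+1}$. By (2), the edge lengths of $G^{k+2}$ determine $\langle p_u,p_v\rangle$ whenever $\operatorname{dist}(u,v)\le k$. These numbers are the data of the cone over $G^k$, which is (globally) rigid in $\mathbb R^{d+1}$. So they determine the features, and inverting (1) gives the positions. For larger $\kappa$, we use a local aggregation with a $\kappa$-dimensional kernel. ∎

In particular, on every 2-connected graph the conjectured rate of one dimension per hop is attained after any even number of extra hops.

## 4 The power of one extra hop

We first give conditions that do not require $G$ to be large.

**Theorem 4.1** (one hop). *Let $G^k$ be (globally) rigid in $\mathbb R^d$. Then $G^{k+1}$ is (globally) rigid in $\mathbb R^{d+1}$ in each of the following cases.*

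*(a) $G$ has a connected set of $d+2$ nodes with pairwise distances at most $k+1$.*

*(b) $G$ has an isometric cycle of length at least $d+2$.*

*(c) $G^k-r$ is (globally) rigid in $\mathbb R^d$ for at least one node $r$.*

*(d) $k=1$ or $k\ge d-1$.*

*Proof idea.* Send the nodes to infinity, each much faster than the one before. In the limit, the inner products we need can be read off without the last term of (2). The process needs a starting set. In (a) and (b), we start from a set on which the last term is already known. In (c), we start from $r$ alone and lose its feature. Case (d) follows from the same constructions. ∎

Our main result needs no assumption on the shape of $G$.

**Theorem 4.2** (one hop on large graphs). *Let $G$ have radius at least $6d^2$. If $G^k$ is (globally) rigid in $\mathbb R^d$, then $G^{k+1}$ is (globally) rigid in $\mathbb R^{d+1}$.*

*Proof idea.* Starting from a well-chosen node $r$ gives a subgraph $B$ of $G^{k+1}$ with at most $d-1$ degrees of freedom. Suppose that $G^{k+1}$ admits a deformation, and consider all pairs whose distance it preserves. Along a long shortest path, these pairs either form a large clique or supply $d$ constraints independent of $B$. The first alternative is excluded as in case (a), and the second by counting. ∎

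**Corollary 4.3.** *Both conjectures hold for $d\le3$. For each $d\ge4$, at most finitely many pairs $(G,k)$ violate either of them. Any such pair has $2\le k\le d-2$ and $n<d^{6d^2}$.*

*Proof.* Theorem 4.1(d) gives the first claim and the range of $k$. By Theorem 4.1(a), a counterexample has maximum degree at most $d$. By Theorem 4.2, its radius is less than $6d^2$. ∎

Sverdlov and Dym proved that a maximally expressive distance-based network of depth one generically identifies a graph exactly when the graph is globally rigid. So, outside these finitely many cases, if such a network succeeds with $k$-hop preprocessing in $\mathbb R^d$, then $(k+1)$-hop preprocessing suffices in $\mathbb R^{d+1}$.

The proof of Theorem 4.2 also shows what one hop buys in a fixed dimension.

**Proposition 4.4.** *If $G^k$ is rigid in $\mathbb R^d$, then $G^{k+1}$ is globally rigid in $\mathbb R^d$.*

## 5 Limitation and Future Work

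We proved the Cheung–Whiteley conjectures for all but finitely many graphs in each dimension. The remaining graphs have $d\ge4$, $2\le k\le d-2$ and small radius, and they satisfy none of (a)–(c). We know of no counterexample among them. Our argument shows that their power $G^{k+1}$ has at most $d-1$ degrees of freedom in $\mathbb R^{d+1}$. Removing these without the help of a long path is the natural next step.

## Appendix A: Related Work

**Rigidity of powers.** Anderson et al. (2009) showed that a 2-edge-connected graph has a globally rigid square in $\mathbb R^2$ and a globally rigid cube in $\mathbb R^3$. The closest work to ours is Jordán and Tanigawa (2022). They characterize when $G^d$ is globally rigid in $\mathbb R^d$, and prove that $G^{d-1}$ is globally rigid there when $G$ is 3-edge-connected and $d\ge3$. The preprint of Cheung and Whiteley is unpublished and we have not consulted it. Question 1 states its conjectures as we recall them from the account of Jordán and Tanigawa. We know of no earlier transfer theorem for arbitrary $k$ and $d$.

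**Borrowed techniques.** Degenerating a framework at several scales goes back to Whiteley's vertex splitting and Tay's limit frameworks; see Krivelevich et al. (2023). Non-symmetric matrices supported on a graph, with a prescribed kernel, appear in Gortler et al. (2013). The fact that generic stresses annihilate infinitesimal motions is standard, and Cruickshank (2026) makes recent use of the same differentiation. Garamvölgyi (2023) studies globally linked pairs through stresses, and Lemma B.6 is in that spirit.

**Comparison with Sverdlov and Dym (2025).** They convert equivariant features into distances on a power graph and then quote a rigidity theorem. We convert distances on a power graph into inner products of equivariant features, in order to prove rigidity theorems. They do not consider transfer between dimensions.

## Appendix B: Proofs

### B.1 Background

The rigidity matrix $R(\Gamma,q)$ of a graph $\Gamma$ maps velocities $q'$ to $(\langle q_u-q_v,q'_u-q'_v\rangle)_{uv\in E(\Gamma)}$. Its rank is maximal at generic $q$. A *stress* is a vector $\omega$ orthogonal to its column space. Equivalently, $\sum_{v}\omega_{uv}(q_u-q_v)=0$ for every $u$. The *stress matrix* is $\sum_{uv}\omega_{uv}(e_u-e_v)(e_u-e_v)^\top$. The *cone* over $\Gamma$ adds one node adjacent to all others.

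We use the following known results. In F1–F3, $\Gamma$ has $n\ge D+2$ nodes.

- **F1** (Asimow and Roth, 1978). $\Gamma$ is rigid in $\mathbb R^D$ if and only if some $q$ is *infinitesimally rigid*, meaning that $R(\Gamma,q)$ attains the largest possible rank $Dn-\binom{D+1}2$.
- **F2** (Connelly, Gortler and Theran, 2020, Theorems 2.7 and 2.10, building on Connelly, 2005, and Gortler et al., 2010). $\Gamma$ is globally rigid in $\mathbb R^D$ if and only if some infinitesimally rigid $q$ has a positive semidefinite stress matrix of rank $n-D-1$.
- **F3** (Whiteley, 1983; Connelly and Whiteley, 2010). $\Gamma$ is (globally) rigid in $\mathbb R^D$ if and only if its cone is (globally) rigid in $\mathbb R^{D+1}$.
- **F4** (Connelly, 2005; see Garamvölgyi, 2023, Theorem 2.16). If $q$ is generic in $\mathbb R^D$, and $q'$ in $\mathbb R^D$ has the same edge lengths, then every stress of $q$ is a stress of $q'$.
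- **F5** (Lovász et al., 1989). The nodes of a $\kappa$-connected graph can be assigned vectors in $\mathbb R^{n-\kappa}$ such that distinct nonadjacent nodes get orthogonal vectors and any $n-\kappa$ of the vectors are independent.

We also use the elementary fact that a non-complete graph that is rigid in $\mathbb R^D$ is $D$-connected.

Write $H=G^k$. All our theorems are trivial if $G^{k+1}$ is complete, so we assume it is not. Then $H$ is $d$-connected. Some node has at least $d$ neighbors in $H$, as well as nodes at distances $k+1$ and $k+2$. Hence $n\ge d+3$.

### B.2 Rigidity as linear algebra

For a finite-dimensional real vector space $E$, let $\mathrm S^2E$ be the space of symmetric tensors, with $ab=\frac12(a\otimes b+b\otimes a)$. Linear maps act on it by $L(ab)=(La)(Lb)$. For a subspace $\mathcal U\subseteq\mathrm S^2E$, put
$$\operatorname{def}_D\mathcal U=\min_{K\subseteq E,\ \operatorname{codim}K=D}\operatorname{codim}(\mathcal U+\mathrm S^2K).$$

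Call $K$ a *certificate* for $\mathcal U$ if $\mathcal U+\mathrm S^2K=\mathrm S^2E$. The certificate is *positive* if, in addition, $\mathcal U$ contains a tensor $\sum_i w_i^2$ in which the $w_i$ span $K$.

Two properties are immediate. A (positive) certificate for $\mathcal U$ is also one for every larger subspace. And if $L:E\to E'$ is onto, then
$$K\text{ is a (positive) certificate for }\mathcal U\ \Longrightarrow\ LK\text{ is one for }L\mathcal U.\tag{3}$$

Let $W\subseteq\mathbb R^V$ consist of the vectors with coordinate sum zero, and let $W_S$ consist of those supported on $S$. For a graph $\Gamma$ on $V$, define
$$\mathcal U(\Gamma)=\operatorname{span}\{(e_u-e_v)^2:uv\in E(\Gamma)\}\subseteq\mathrm S^2W,$$
$$\mathcal S(\Gamma)=\operatorname{span}\{e_ue_v:u=v\text{ or }uv\in E(\Gamma)\}\subseteq\mathrm S^2\mathbb R^V.$$
These spaces encode known distances and known inner products, respectively. If $o$ is the apex of the cone, the map $e_v\mapsto e_v-e_o$ identifies $\mathcal S(\Gamma)$ with $\mathcal U(\operatorname{cone}\Gamma)$.

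**Lemma B.1.** *Let $\Gamma$ have $n\ge D+2$ nodes. For generic $q$ in $\mathbb R^D$,*
$$\operatorname{def}_D\mathcal U(\Gamma)=Dn-\tbinom{D+1}2-\operatorname{rank}R(\Gamma,q).$$
*Moreover, the following are equivalent:*

1. *$\Gamma$ is (globally) rigid in $\mathbb R^D$.*
2. *$\mathcal U(\Gamma)$ has a (positive) certificate of codimension $D$.*
3. *$\mathcal S(\Gamma)$ has a (positive) certificate of codimension $D+1$.*

*Proof.* An affinely spanning configuration $q$ gives a surjection $Q:W\to\mathbb R^D$, $w\mapsto\sum w_vq_v$. Every $K$ of codimension $D$ is the kernel of such a map. The symmetric forms on $W$ that vanish on $K\times K$ are exactly
$$(w,w')\mapsto\langle Qw,Q'w'\rangle+\langle Q'w,Qw'\rangle,\qquad Q'\in\operatorname{Hom}(W,\mathbb R^D).\tag{4}$$
They form a space of dimension $Dn-\binom{D+1}2$.

Evaluate these forms on the tensors $(e_u-e_v)^2$ with $uv\in E(\Gamma)$. The image of this evaluation is the column space of $R(\Gamma,q)$. Its kernel is the annihilator of $\mathcal U(\Gamma)+\mathrm S^2K$. This proves the formula, and shows that $K$ is a certificate exactly when $q$ is infinitesimally rigid.

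The stress matrices of $q$ are the elements of $\mathcal U(\Gamma)\cap\mathrm S^2K$, and $\dim K=n-D-1$. So F1 and F2 give the equivalence of 1 and 2. Applying this to the cone and using F3 gives the equivalence of 1 and 3. ∎

Call $\mathcal U_0$ a *limit* of $\mathcal U$ if there are $\varphi_t\in GL(E)$ such that $\mathcal U_0$ is spanned by tensors $u_1,\dots,u_m$, each of the form $\lim_{t\to0}u_i(t)$ with $u_i(t)\in\varphi_t\mathcal U$.

**Lemma B.2.** *If $\mathcal U_0$ is a limit of $\mathcal U$, then $\operatorname{def}_D\mathcal U\le\operatorname{def}_D\mathcal U_0$. If $K$ is a (positive) certificate for $\mathcal U_0$, then $\varphi_t^{-1}K$ is one for $\mathcal U$ for all small $t$.*

*Proof.* For any $K$, consider
$$\Phi_t:\mathbb R^m\oplus\mathrm S^2K\to\mathrm S^2E,\qquad(a,\omega)\mapsto\sum_i a_iu_i(t)-\omega.$$
For small $t$, its rank is at least that of its limit $\Phi_0$. This proves the inequality and the claim about certificates. If $\Phi_0$ is onto, then $\ker\Phi_t$ converges to $\ker\Phi_0$. Positive definiteness is an open condition in $\mathrm S^2K$, so positivity persists as well. ∎

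Taking $\mathcal U_0=\mathcal U$ and $\varphi_t\to I$ shows that the (positive) certificates of a given codimension form an open subset of the Grassmannian.

### B.3 Proof of Theorem 3.1

We may assume that $G^{k+2}$ is not complete. Take two nodes at distance $k+3$. The spheres of radii $k+1$ and $k+2$ about the first node both separate it from the second. Hence $n\ge d+2+2\kappa$.

By Lemma B.1, $\mathcal S(H)$ has a (positive) certificate of codimension $d+1$, and its dimension exceeds $\kappa$. By openness, there is a nonempty open set $\mathcal O$ of $n\times\kappa$ matrices $C$ whose column space lies in some such certificate.

*Choosing the aggregation.* Let $C$ be an $n\times\kappa$ matrix in which any $\kappa$ rows are independent. Let $M$ be an $n\times n$ matrix whose row $u$ is supported on $N[u]$. Define $L(C,M)$ by projecting row $u$ of $M$ orthogonally onto $\{z\in\mathbb R^{N[u]}:zC=0\}$. Since $|N[u]|>\kappa$, this is a rational function of $(C,M)$.

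Consider the condition that any $n-\kappa$ rows of $L(C,M)$ are independent. It is Zariski open. It holds when $M$ is the Gram matrix of the vectors in F5 and the columns of $C$ form a basis of $\ker M$, because then $C$ is admissible and $L(C,M)=M$. So it also holds for some pair with $C\in\mathcal O$.

Fix the resulting $L$, and a (positive) certificate $K$ containing the columns of $C$. Then $\ker L$ has dimension $\kappa$ and lies in $K$. Thus $LK$ has codimension $d+\kappa+1$ in $\mathbb R^V$.

*Transferring the certificate.* Each $Le_v$ is supported on $N[v]$, so $L\mathcal S(H)\subseteq\mathcal S(G^{k+2})$. By (3), $LK$ is a (positive) certificate for $L\mathcal S(H)$ inside $\mathrm S^2(\operatorname{im}L)$. It is therefore one for $\mathcal S(G^{k+2})$, provided that
$$\mathcal S(G^{k+2})+\mathrm S^2(\operatorname{im}L)=\mathrm S^2\mathbb R^V.$$

Let a symmetric form $\Omega$ annihilate the left side. Choose $Y:\mathbb R^V\to\mathbb R^\kappa$ with kernel $\operatorname{im}L$. As in (4), we have $\Omega(w,w')=\langle Yw,Zw'\rangle+\langle Zw,Yw'\rangle$ for some $Z$. By the condition on the rows of $L$, the map $Y$ sends $\mathbb R^X$ onto $\mathbb R^\kappa$ whenever $|X|\ge\kappa$.

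Suppose $\Omega$ vanishes on such an $\mathbb R^X$. Then $Z$ vanishes on $\mathbb R^X\cap\ker Y$. So $Z=AY$ on $\mathbb R^X$ for a unique matrix $A$, and $A$ is skew-symmetric.

This applies to $X=N[u]$, and to $X=N[u]\cup N[v]$ for each edge $uv$ of $G$, since these sets are cliques of $G^3\subseteq G^{k+2}$. As $G$ is connected, a single $A$ works everywhere. Hence $\Omega=0$, and Lemma B.1 completes the proof. ∎

### B.4 Sending nodes to infinity

Let $S\subseteq V$ be nonempty. List its nodes first, followed by the other nodes $x_1,x_2,\dots$. For each $x\notin S$, choose an earlier node $\pi(x)$ and put $g_x=e_x-e_{\pi(x)}$. Then
$$W_{S\cup\{x_1,\dots,x_j\}}=W_S\oplus\mathbb Rg_{x_1}\oplus\dots\oplus\mathbb Rg_{x_j}\quad\text{for every }j.$$
For nonzero $w\in W$, put $\operatorname{in}(w)=w$ if $w\in W_S$. Otherwise put $\operatorname{in}(w)=g_y$, where $y$ is the last node in the support of $w$.

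**Lemma B.3.** *Suppose $\Gamma$ contains all edges $x\pi(x)$. Let $\mathcal U_0$ be spanned by*

- *$(e_u-e_v)^2$, for edges $uv$ of $\Gamma$ inside $S$;*
- *$g_x^2$, for $x\notin S$;*
- *$g_x\operatorname{in}(w)$, for $x\notin S$ and nonzero $w\in W$ supported on the earlier $\Gamma$-neighbors of $x$.*

*Then $\mathcal U_0$ is a limit of $\mathcal U(\Gamma)$.*

*Proof.* Let $\varphi_t$ fix $W_S$ pointwise and multiply $g_{x_i}$ by $t^{-i}$. Tensors of the first two kinds lie in every $\varphi_t\mathcal U(\Gamma)$.

For the third kind, let $x=x_i$. Let $j<i$ be the index of the last node in the support of $w$, with $j=0$ if $w\in W_S$. Fix a node $a$ in that support. Since $\sum_yw_y=0$,
$$\sum_yw_y(e_x-e_y)^2=-2(e_x-e_a)\,w+\sum_yw_y(e_y-e_a)^2.$$
The left side lies in $\mathcal U(\Gamma)$. Apply $t^{i+j}\varphi_t$. We have $t^i\varphi_t(e_x-e_a)\to g_x$, while $t^j\varphi_tw$ tends to a nonzero multiple of $\operatorname{in}(w)$. The last sum contributes $O(t^{i-j})$. So the limit is a nonzero multiple of $g_x\operatorname{in}(w)$. ∎

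Let $\hat G\supseteq G^{k+1}$ be a graph on $V$. A *seed* for $\hat G$ is a strongly connected digraph on a set $S$ of at least $d+2$ nodes such that:

- every arc is an oriented edge of $G$;
- for any arcs $u\to u'$ and $v\to v'$ with $\operatorname{dist}(u,v)\le k$, the nodes $u',v'$ are equal or adjacent in $\hat G$.

A connected set of at least $d+2$ nodes that is a clique of $\hat G$ gives a seed, by orienting its $G$-edges both ways. An isometric cycle of length at least $d+2$ also gives one, by orienting it cyclically, since then $\operatorname{dist}(u',v')=\operatorname{dist}(u,v)$.

**Lemma B.4** (starting from a seed). *If $H$ is (globally) rigid in $\mathbb R^d$ and $\hat G$ has a seed, then $\hat G$ is (globally) rigid in $\mathbb R^{d+1}$.*

*Proof.* By openness, $\mathcal S(H)$ has a (positive) certificate $K$ of codimension $d+1$ with $K\cap\mathbb R^X=0$ for all $|X|=d+1$. Then $\dim(K\cap\mathbb R^X)=|X|-d-1$ for all $|X|\ge d+1$. Since $|S|\ge d+2$, no coordinate in $S$ vanishes identically on $K\cap\mathbb R^S$. So some $c\in K$ has support exactly $S$.

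For $v\in S$, consider the feature $m_v=\sum_{v\to v'}(e_v-e_{v'})$. Suppose a function on $S$ is orthogonal to every $m_v$ with $v\ne v_0$. By strong connectivity, it attains both its maximum and its minimum at $v_0$, so it is constant. Thus any $|S|-1$ of the $m_v$ form a basis of $W_S$, and their unique linear dependency has full support. Rescale them by nonzero factors to vectors $\ell_v$ with $\sum_{v\in S}c_v\ell_v=0$.

List the remaining nodes so that each $x$ has an earlier $G$-neighbor $\pi(x)$, and put $\ell_x=g_x$. The map $L:\mathbb R^V\to W$, $e_v\mapsto\ell_v$, is onto and has kernel $\mathbb Rc\subseteq K$. By (3), $LK$ is a (positive) certificate for $L\mathcal S(H)$. Its codimension in $W$ is $d+1$.

By Lemmas B.1–B.3, it suffices to show that $L\mathcal S(H)\subseteq\mathcal U_0$, where $\mathcal U_0$ is formed from $\Gamma=\hat G$. Consider $\ell_u\ell_v$ with $\operatorname{dist}(u,v)\le k$.

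- If $u,v\in S$, it is a combination of tensors $(e_u-e_{u'})(e_v-e_{v'})$ over arcs $u\to u'$ and $v\to v'$. Identity (2) also holds for symmetric products, so the seed condition puts these tensors in $\mathcal U_0$.
- If $u=v\notin S$, it equals $g_u^2$.
- If $u\notin S$ and $v$ is earlier, then $\ell_v$ is supported on nodes of $N[v]$ that precede $u$. These are $\hat G$-neighbors of $u$, and $\ell_u\ell_v=g_u\operatorname{in}(\ell_v)$. ∎

Now list $V$ starting from a single node $r$, so that every other node has an earlier $G$-neighbor. For $x\ne r$, define the *anchor* $\alpha(x)$ to be the earliest node within distance $k+1$ of $x$. Then
$$\alpha(x)\text{ precedes every }y\ne r\text{ with }\operatorname{dist}(x,y)\le k,\tag{5}$$
because such a $y$ has an earlier neighbor, which is within distance $k+1$ of $x$.

**Lemma B.5** (starting from a node). *Let $J$ be a graph on $V-r$ such that $\alpha(x)$ precedes all $J$-neighbors of $x$, for every $x\neq r$. Let $B$ contain $J$ and all edges $x\alpha(x)$. Then*
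$$\operatorname{def}_{d+1}\mathcal U(B)\le\operatorname{def}_{d+1}\mathcal U(\operatorname{cone}J).$$
*If $J$ is (globally) rigid in $\mathbb R^d$, then $B$ is (globally) rigid in $\mathbb R^{d+1}$.*

*Proof.* Apply Lemma B.3 with $S=\{r\}$ and $\pi=\alpha$. Let $xy$ be an edge of $J$ with $y$ earlier. The vector $w=e_y-e_{\alpha(x)}$ has $\operatorname{in}(w)=g_y$, so $g_xg_y\in\mathcal U_0$. Hence the isomorphism $\mathbb R^{V-r}\to W$, $e_x\mapsto g_x$, takes $\mathcal S(J)$ into $\mathcal U_0$. Both claims follow from Lemmas B.1 and B.2. ∎

### B.5 Proof of Theorem 4.1

Cases (a) and (b) follow from Lemma B.4 with $\hat G=G^{k+1}$. Case (c) follows from (5) and Lemma B.5, with $J=H-r$ and $B=G^{k+1}$.

Suppose $k=1$. Fix any $r$, and let $J$ be $G-r$ together with all edges between neighbors of $r$. Then $J\subseteq G^2$. The neighbors of $r$ have anchor $r$, so $J$ satisfies the ordering hypothesis of Lemma B.5.

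The graph $J$ is (globally) rigid in $\mathbb R^d$. Indeed, take an infinitesimal motion of $J$ at a generic configuration, or a second configuration with the same edge lengths. On the clique of neighbors of $r$, it agrees with a trivial motion or an isometry, respectively. It therefore extends to $G$, and so it is trivial. Lemma B.5 now applies.

If $k\ge d$, any subtree of $G$ with $d+2$ nodes satisfies (a). Finally, let $k=d-1$, so that $d\ge2$. If $G$ has a node of degree at least three, grow a three-leaf star into a subtree with $d+2$ nodes. This subtree is not a path, so its diameter is at most $d=k+1$, and (a) holds. If $G$ is a cycle, (b) holds. And $G$ cannot be a path, since an endpoint would have degree $k<d$ in $H$. ∎

### B.6 Constraints produced by a deformation

**Lemma B.6.** *Let $\Gamma$ have at least $D+2$ nodes and not be (globally) rigid in $\mathbb R^D$. Then there are a graph $\hat G\supseteq\Gamma$ on the same nodes, still not (globally) rigid in $\mathbb R^D$, and a generic $q$ with the following property. For every ordered pair $(a,b)$ adjacent in $\hat G$, the column space of $R(\hat G,q)$ contains a vector $\sigma^{ab}$ whose support is exactly*
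$$\{bx\in E(\hat G):x\notin N_{\hat G}[a]\}.$$

*Proof.* In the rigid version, take a generic $q$ and a nontrivial infinitesimal motion $q'$, and put
$$\Omega_{uv}=\langle q_u-q_v,q'_u-q'_v\rangle.$$
In the global version, take a generic $q$ and a non-congruent $q'$ with the same edge lengths, and put
$$\Omega_{uv}=\|q_u-q_v\|^2-\|q'_u-q'_v\|^2.$$
Let $\hat G$ consist of the pairs $uv$ with $\Omega_{uv}=0$. It contains $\Gamma$, and $q'$ shows that it is not (globally) rigid.

Every stress $\omega$ of $(\hat G,q)$ is also a stress of $(\hat G,q')$. In the global version this is F4. In the rigid version, fix any $z:V\to\mathbb R^D$. The rank of $R(\hat G,q+tz)$ is constant for small $t$, so $\omega$ extends to a smooth family of stresses $\omega(t)$. Differentiate $\omega(t)^\top R(\hat G,q+tz)\,q'=0$ at $t=0$. Since $R(\hat G,q)q'=0$, we obtain
$$\sum_{uv}\omega_{uv}\langle z_u-z_v,q'_u-q'_v\rangle=0.$$
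As $z$ is arbitrary, $\omega$ is a stress of $q'$.

In both versions, $f(x)=\Omega_{ax}-\Omega_{bx}$ is an affine function of $(q_x,q'_x)$, and $f(b)=0$. On the $\hat G$-neighbors of $b$ we have $f(x)=\Omega_{ax}$. Equilibrium at $b$ for both $q$ and $q'$ therefore gives
$$\sum_{x:\,bx\in E(\hat G)}\omega_{bx}\Omega_{ax}=0.$$
Let $\sigma^{ab}$ have entry $\Omega_{ax}$ on each edge $bx$, and zero elsewhere. It is orthogonal to every stress, so it lies in the column space. Its support is as claimed. ∎

*Proof of Proposition 4.4.* Suppose the conclusion fails, and apply the global version of Lemma B.6 to $G^{k+1}$ with $D=d$. Let $ab$ be an edge of $G$. Every $H$-neighbor of $b$ is within distance $k+1$ of $a$, so $\sigma^{ab}$ vanishes on $E(H)$. Since $H$ is rigid, $R(H,q)$ and $R(\hat G,q)$ have equal rank. Hence $\sigma^{ab}=0$, that is, $N_{\hat G}[b]\subseteq N_{\hat G}[a]$. As $G$ is connected, all closed neighborhoods in $\hat G$ coincide. So $\hat G$ is complete, a contradiction. ∎

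### B.7 Proof of Theorem 4.2

By Theorem 4.1(d), we may assume $k+1\le d$, so $d\ge2$. Suppose $G^{k+1}$ is not (globally) rigid in $\mathbb R^{d+1}$. Take $\hat G$, $q$ and the vectors $\sigma^{ab}$ from Lemma B.6 with $D=d+1$. By Lemma B.4, $\hat G$ has no seed. Therefore:

- **(P1)** No connected set of $d+2$ or more nodes is a clique of $\hat G$.
- **(P2)** Every isometric cycle of $G$ has length at most $d+1$.

**Step 1: every node can be bypassed locally.** Call a $G$-neighbor of $b$ *deep* if it is the second node of a shortest path of length $k+1$ starting at $b$. Put
$$\rho=\lfloor(d+1)/2\rfloor,\qquad A_b=\{u:1\le\operatorname{dist}(u,b)\le\rho\}.$$
We claim that all deep neighbors of $b$ lie in one component of $G[A_b]$.

First, they lie in one component of $G-b$. Otherwise $V-b$ splits into sets $C,C'$ with no $G$-edge between them, each containing a deep neighbor. Each set then contains nodes at all distances $1,\dots,k+1$ from $b$. Put $i=\lfloor(k-1)/2\rfloor$, $i'=k-1-i$, and
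$$Z=\{b\}\cup\{u\in C:\operatorname{dist}(u,b)\le i\}\cup\{u\in C':\operatorname{dist}(u,b)\le i'\}.$$
The nonempty sets $C\setminus Z$ and $C'\setminus Z$ are at distance at least $i+i'+2=k+1$. So $Z$ separates $H$, and $|Z|\ge d$.

Add to $Z$ a node of $C$ at distance $i+1$ from $b$, and a node of $C'$ at distance $i'+1$. The result is a connected set of at least $d+2$ nodes. Since $i\le i'\le i+1$, its pairwise distances are at most $(i+1)+(i'+1)=k+1$. This contradicts (P1).

Now suppose that deep neighbors $y,y'$ lie in different components of $G[A_b]$, and let $Y$ be the component of $y$. Count, modulo 2, the edges that a cycle uses between $b$ and $Y$. This is a linear functional on the binary cycle space of $G$.

It vanishes on every cycle of length at most $d+1$. Indeed, if such a cycle passes through $b$, the rest of it is a path in $A_b$. These short cycles generate the cycle space, by (P2) and because a non-isometric cycle is a sum of shorter cycles. So the functional is zero. But it equals 1 on the cycle formed by $yb$, $by'$ and a path from $y'$ to $y$ in $G-b$. This proves the claim.

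**Step 2: choosing a root and sites.** In both versions of the theorem, $H$ is rigid. It has a rigid spanning subgraph $H_0$ with $dn-\binom{d+1}2$ edges. Choose $r$ with degree at most $2d-1$ in $H_0$. By the assumption on the radius, $G$ has a shortest path $r=v_0,v_1,\dots,v_{6d^2}$.

For each $i=1,\dots,2d-1$, there is an index $s_i\in[3di-2d,\,3di-d]$ with
$$N_{\hat G}[v_{s_i}]\not\subseteq N_{\hat G}[v_{s_i-1}].$$
Otherwise the $d+2$ nodes $v_{3di-2d-1},\dots,v_{3di-d}$ would have nested closed neighborhoods. They would then form a clique of $\hat G$, contrary to (P1).

Put $b_i=v_{s_i}$, $a_i=v_{s_i-1}$ and $\sigma_i=\sigma^{a_ib_i}$. Then $\sigma_i\ne0$, and $s_{i+1}-s_i\ge2d$. Since $s_i\ge d\ge k+1$, the node $a_i$ is a deep neighbor of $b_i$. Let $D_i$ be the component of $G[A_{b_i}]$ containing $a_i$. By Step 1, it contains all deep neighbors of $b_i$.

**Step 3: choosing the order.** List the nodes $v_0,v_1,\dots$ along the path, skipping any that are already listed. Immediately after $a_i$, insert the unlisted nodes of $D_i$, each after one of its neighbors. At the end, list the remaining nodes of $G$, each after one of its neighbors.

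For $j<i$, every node of $D_j$ is at distance at least $2d-\rho>d\ge k+1$ from $b_i$. This has two consequences for the anchors of our order.

1. The anchor $\alpha(b_i)$ comes no later than $a_i$, so it is a node $v_s$ with $s<s_i$. Hence it is within distance $k$ of $a_i$.
2. The node $b_i$ is listed after all its deep neighbors. So if $\alpha(x)=b_i$, then $\operatorname{dist}(x,b_i)\le k$. Indeed, if that distance were $k+1$, some deep neighbor would be both earlier than $b_i$ and closer to $x$.

Let $B\subseteq G^{k+1}$ consist of $H$ and all edges $x\alpha(x)$. By these two observations, every $B$-neighbor of $b_i$ is within distance $k+1$ of $a_i$. Thus each $\sigma_i$ vanishes on $E(B)$.

**Step 4: counting.** Put $N=(d+1)n-\binom{d+2}2$. By F3, the cone over $H_0$ is rigid in $\mathbb R^{d+1}$. It has $n+1$ nodes and exactly $N+d+1$ edges, so the rows of its generic rigidity matrix are independent. Deleting $r$ removes at most $2d$ of these rows. Hence
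$$\operatorname{def}_{d+1}\mathcal U(\operatorname{cone}(H_0-r))\le d-1.$$

By (5), Lemma B.5 applies with $J=H_0-r$. It gives $\operatorname{rank}R(B,q)\ge N-(d-1)$, while $\operatorname{rank}R(\hat G,q)\le N$. So the vectors in the column space of $R(\hat G,q)$ that vanish on $E(B)$ form a space of dimension at most $d-1$.

This space contains the $2d-1$ nonzero vectors $\sigma_i$. Each $\sigma_i$ is supported on edges at $b_i$, so every edge lies in at most two of their supports. Repeatedly select a remaining vector and an edge in its support, and discard the at most one other vector that is nonzero on that edge. This selects at least $d$ vectors. Each is nonzero on an edge where all later selected vectors vanish, so they are linearly independent. This contradiction proves the theorem. ∎
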